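# A Short Convergence Proof for Combined Parametric–Nonparametric Identification of Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the Hasiewicz–Mzyk convergence theorem for two-stage identification of a Hammerstein system with finite impulse-response dynamics, bounded i.i.d. input and bounded correlated noise. The Stage 1 regression estimate is assumed bounded and the inner signal nondegenerate. One identity for a single moment matrix shows that the impulse-response estimate is consistent whenever the Stage 1 error probabilities vanish uniformly over the estimation points. The original condition $NM^{-\tau}\to0$, linking the data lengths $M$ and $N$ of the two stages, is not needed. If the Stage 1 errors are $O(M^{-\tau})$, uniformly in the mean or simultaneously in probability, the same identity gives the improved rate $O(N^{-1/2}+M^{-\tau})$ in probability. An example shows that a rate in probability at each point separately does not suffice for the rate theorem.**

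***Index Terms*—Convergence analysis, generated regressors, Hammerstein system, least squares, nonparametric regression.**

## I. Introduction

A Hammerstein system is a static nonlinearity followed by a linear filter, and the signal connecting the two cannot be measured. Hasiewicz and Mzyk [1] proposed to estimate this signal by nonparametric regression from $M$ data points (Stage 1), and then to fit each block by least squares (Stage 2). Their main result, [1, Th. 3], concerns the filter, which is fitted to $N$ output values. It states that the fit is consistent if the Stage 1 estimate is bounded, its error is $O(M^{-\tau})$ in probability, and $NM^{-\tau}\to0$. A companion result, [1, Th. 4], gives the rate $O(N^{-\min(1/2,\alpha)})$ for $M\sim N^{(1+\alpha)/\tau}$, $\alpha>0$.

The proof in [1] compares the estimate with the one that would be computed from the true inner signal. It uses the known consistency of that ideal estimate, a perturbation bound for inverse matrices, and a union bound over all regressor entries. The rate requires a further five-term expansion and two lemmas on products and quotients of random sequences.

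In this note all of this is replaced by one identity and two elementary estimates. Under the system assumptions of [1], and for a bounded Stage 1 estimate, the features of the argument are that: 1) no sample matrix is inverted and no ideal estimate is introduced; 2) no limit theorem or result on least squares is quoted; 3) consistency and rate come from the same inequality; and 4) the Stage 1 errors are averaged, which removes the union bound and with it the condition $NM^{-\tau}\to0$.

One qualification is needed. The Stage 1 hypothesis of [1] concerns a growing set of points, and its uniformity is left implicit. Section V lists three uniform readings. We prove the main theorem under all three. We prove the rate theorem under two of them, including the one used in the proof in [1]. Under the third the rate theorem is false, and without uniformity so is the main theorem (Section VI).

The scheme is due to [1], and the regression identity behind it to Greblicki and Pawlak [2]. Subtracting a perturbed linear system from the exact one is a classical device [3, Ch. 7], and appending $-1$ to the parameter vector is familiar from total least squares [4]. The closest statistical argument known to us is the deterministic inequality of Kuchibhotla *et al.* [5, Th. 2.1]. It bounds the least squares error by a score term, on the event that the sample Gram matrix is close to its target. The variant used here merges the two quantities into one matrix and needs no such event. For regression on estimated regressors in general, see [6] and [7]. The approach of [1] is developed further in [8] and [9]; we have not checked the proofs in those works, and our detailed comparison is with [1].

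## II. Statement of the Problem

The input $u_k$, inner signal $w_k$, noise $z_k$ and output $y_k$ are related by

$$w_k=\mu(u_k),\qquad v_k=\vartheta_k^T\gamma,\qquad y_k=v_k+z_k \tag{1}$$

where $\vartheta_k=(w_k,\ldots,w_{k-s})^T$. We adopt the setting of [1].

*Assumption 1:* $\mu(u)=\phi^T(u)c$, where $c\in\mathbb R^m$ and the components of $\phi$ are known, linearly independent, and bounded on $|u|\le u_{\max}$.

*Assumption 2:* $\gamma=(\gamma_0,\ldots,\gamma_s)^T$, with $s$ finite and known.

*Assumption 3:* The $u_k$ are i.i.d. and $|u_k|\le u_{\max}$.

*Assumption 4:* The noise is independent of the input, and $z_k=\sum_{j\ge0}\omega_j\varepsilon_{k-j}$. The $\varepsilon_k$ are uncorrelated with zero mean, $|\varepsilon_k|\le\varepsilon_{\max}$, and $z_{\max}=\varepsilon_{\max}\sum_j|\omega_j|<\infty$.

*Assumption 5:* $\gamma_0=1$ and $\mu$ is known at one point. As in [1], we normalize this to $\mu(0)=0$.

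*Assumption 6:* The smallest eigenvalue $\lambda$ of $G=E\vartheta_k\vartheta_k^T$ is positive.

*Remark 1:* Assumption 6 is not a new restriction. The inverse of $G$ is used in [1, App. C], and for singular $G$ the full-rank condition of [1, Sec. III] fails almost surely. Since $G=\operatorname{var}(w_1)I+(Ew_1)^2\mathbf 1\mathbf 1^T$, the assumption holds whenever $w_1$ is not almost surely constant.

The task is to estimate $c$ and $\gamma$ from $\{(u_k,y_k)\}_{k=1}^M$.

## III. Background of the Approach

By (1) and Assumptions 3–5, the regression of $y_k$ on $u_k$ is

$$R(u)=\mu(u)+Ew_1\sum_{i=1}^s\gamma_i .$$

Thus $\mu(u)=R(u)-R(0)$, as observed in [2]. Given any estimate $\hat R_M$ of $R$, put

$$\hat\mu_M(u)=\hat R_M(u)-\hat R_M(0),\qquad e_M(u)=|\hat R_M(u)-R(u)|.$$

Then

$$|\hat\mu_M(u)-\mu(u)|\le e_M(u)+e_M(0). \tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. We write $\varsigma_n=O(a_n)$ in probability if $\varsigma_n/a_n$ is bounded in probability.

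*Remark 2:* The definition in [1] requires $d_n\varsigma_n/a_n\to0$ in probability for every sequence $d_n\to0$. This clearly follows from ours. Conversely, if ours fails, then $P\{|\varsigma_{n_j}|>ja_{n_j}\}\ge\eta$ for some $\eta>0$ and some subsequence, and the choice $d_{n_j}=1/j$ violates the definition in [1].

## IV. Two-Stage Estimation of Nonlinearity Parameters

Take points $x_1,\ldots,x_{N_0}$, chosen or measured, that do not change with $M$ and for which $\Phi=(\phi(x_1),\ldots,\phi(x_{N_0}))^T$ has full column rank. The estimate of [1] is as follows.

*Stage 1 (Nonparametric):* Form $\hat W=(\hat\mu_M(x_1),\ldots,\hat\mu_M(x_{N_0}))^T$.

*Stage 2 (Parametric):* Set $\hat c=\Phi^+\hat W$, where $\Phi^+=(\Phi^T\Phi)^{-1}\Phi^T$.

The next two results are [1, Ths. 1 and 2]. They are easy, and we include them, with essentially the original argument, for completeness. Assumptions 1–5 are in force.

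*Theorem 1:* If $e_M(u)\to0$ in probability at each of $u=0,x_1,\ldots,x_{N_0}$, then $\hat c\to c$ in probability.

*Theorem 2:* If $e_M(u)=O(M^{-\tau})$ in probability at each of these points, then $\|\hat c-c\|=O(M^{-\tau})$ in probability.

*Proof:* See Appendix A.

## V. Two-Stage Identification of Linear Dynamics

Let $s+1\le N\le M-s$. Limits are taken along any sequence of such pairs with $N,M\to\infty$. Sums over $t$ run from $s+1$ to $N+s$.

*Stage 1 (Nonparametric):* Compute $\hat w_k=\hat\mu_M(u_k)$ for $1\le k\le N+s$, and form $\hat\vartheta_t=(\hat w_t,\ldots,\hat w_{t-s})^T$.

*Stage 2 (Parametric):* Take as $\hat\gamma$ any measurable solution of the normal equations

$$\sum_t\hat\vartheta_t\,(\hat\vartheta_t^T\hat\gamma-y_t)=0. \tag{3}$$

A solution always exists, and it equals the estimate [1, (14)] whenever the latter is defined.

Denote the Stage 1 errors by $e_0=e_M(0)$ and $e_k=e_M(u_k)$ for $k\ge1$. Maxima over $k$ are taken over $0\le k\le N+s$. The hypothesis [1, (15)] says that these errors are $O(M^{-\tau})$ in probability, $\tau>0$. As their number grows with $N$, it can be made precise in the following ways:

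- **(P)** *point by point, with common constants:* $\lim_{K\to\infty}\limsup_{N,M}\max_kP\{e_k>KM^{-\tau}\}=0$;
- **(S)** *simultaneously:* $\max_ke_k=O(M^{-\tau})$ in probability;
- **(E)** *in the mean:* $\max_kEe_k=O(M^{-\tau})$.

Each of (S) and (E) implies (P). The proofs in [1] pass to (E) just before their formula (23), and rely on it from there on.

The main result is the following.

*Theorem 3:* Let Assumptions 1–6 hold. Suppose that $|\hat R_M(u)|\le B$ at $u=0,u_1,\ldots,u_{N+s}$, for a constant $B$ independent of $N$ and $M$. Then there is a constant $C$, depending only on the system and on $B$, such that

$$E\frac{\|\hat\gamma-\gamma\|}{1+\|\hat\gamma-\gamma\|}\le C\Big(N^{-1/2}+\max_kEe_k\Big). \tag{4}$$

Consequently, $\hat\gamma\to\gamma$ in probability if

$$\max_kP\{e_k>\eta\}\to0\quad\text{for every }\eta>0. \tag{5}$$

*Proof:* See Appendix B.

Condition (5) follows from (P), because $KM^{-\tau}\to0$ for every $K$. Hence Theorem 3 contains [1, Th. 3] under each of the three readings. It requires no Stage 1 rate and no condition on $NM^{-\tau}$. The two stages may use the same data, and their dependence is arbitrary.

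*Theorem 4:* Let Assumptions 1–6 hold, let $\hat R_M$ be bounded as in Theorem 3, and assume (S) or (E). Then

$$\|\hat\gamma-\gamma\|=O(N^{-1/2}+M^{-\tau})\quad\text{in probability}. \tag{6}$$

*Proof:* See Appendix C.

For $M\sim N^{(1+\alpha)/\tau}$, the bound (6) is $O(N^{-1/2})$ for every $\alpha>0$. This contains the rate of [1, Th. 4] and improves it for $\alpha<1/2$. In terms of the data length, the choice $N=M-s$ gives $O(M^{-\tau})$ for $\tau\le1/2$. The best rate guaranteed in [1], at $\alpha=1/2$, is $O(M^{-\tau/3})$.

## VI. Example

This section, on which the proofs do not depend, explains the form of the hypotheses. Let $s=0$, $\gamma=1$, $\mu(u)=R(u)=u$ and $z_k=0$, with $u_k$ uniform on $[-1,1]$. Let $M=\lceil N^{(1+\alpha)/\tau}\rceil$, where $0<\tau<1/2$ and $\alpha>0$, so that $NM^{-\tau}\to0$. For a set $J_M$, define the bounded estimate $\hat R_M(u)=-u$ on $J_M$ and $\hat R_M(u)=u$ elsewhere. Then (3) gives

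$$1-\hat\gamma=2\sum_{k\le N,\ u_k\in J_M}u_k^2\Big/\sum_{k\le N}u_k^2. \tag{7}$$

*1) Consistency needs some uniformity in $k$.* Take $J_M=\{u_k:\log M<k\le M\}$. For each fixed $k$, almost surely $e_k=0$ for all large $M$, and the same is true of $e_M(u)$ at each fixed $u$. However, $\log M=O(\log N)$, so (7) and the law of large numbers give $\hat\gamma\to-1$.

*2) Reading (P) gives no polynomial rate.* Take $J_M=(1-1/\log M,\,1)$ with $M\ge8$, and put $p=1/(2\log M)$. Then $\max_kP\{e_k\ne0\}=p\to0$, so (P) holds.

The number of $k\le N$ with $u_k\in J_M$ is binomial with mean $Np\to\infty$. By Chebyshev's inequality it exceeds $Np/2$ with probability tending to one. Each such $k$ has $u_k^2\ge1/4$, and the denominator in (7) is at most $N$. Hence

$$P\Big\{1-\hat\gamma\ge\frac1{8\log M}\Big\}\to1,$$

and the error is not $O(N^{-\beta})$ in probability for any $\beta>0$.

Here $Ee_1\ge p$, so boundedness and (P) do not imply (E). The passage to the mean in [1, App. C] should therefore be regarded as an assumption. Theorem 3 shows that consistency does not need it.

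## VII. Conclusion

Consistency of the Hasiewicz–Mzyk impulse-response estimate has been derived from the normal equations and a variance calculation. For a bounded Stage 1 estimate whose error probabilities vanish uniformly, the condition $NM^{-\tau}\to0$ is unnecessary. Under (S) or (E), the two stages contribute additively to the error bound, as $M^{-\tau}$ and $N^{-1/2}$.

## Appendix

### A. Proof of Theorems 1 and 2

We have $\hat c-c=\Phi^+(\hat W-\Phi c)$, so by (2)

$$\|\hat c-c\|\le\|\Phi^+\|\sum_{n=1}^{N_0}\big(e_M(x_n)+e_M(0)\big).$$

The factor $\|\Phi^+\|$ is finite and does not change with $M$, and the number of terms is fixed. Both theorems follow. ∎

### B. Proof of Theorem 3

Fix a constant $b\ge z_{\max}$ that bounds all $|w_k|$, $|\hat w_k|$ and $|y_k|$. Put $h=\hat\gamma-\gamma$, and consider the $(s+1)\times(s+2)$ matrices

$$\hat S=\frac1N\sum_t\hat\vartheta_t(\hat\vartheta_t^T,\,y_t),\qquad S_N=\frac1N\sum_t\vartheta_t(\vartheta_t^T,\,y_t),\qquad S=ES_N .$$

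*Step 1 (the identity).* The noise has zero mean and is independent of the input, so $S=(G,\ G\gamma)$. By (3), $\hat S$ annihilates the vector $(\hat\gamma^T,-1)^T$. Therefore

$$Gh=(S-\hat S)\begin{pmatrix}\hat\gamma\\-1\end{pmatrix}.$$

The left side has norm at least $\lambda\|h\|$, and the vector on the right has norm at most $(1+\|\gamma\|)(1+\|h\|)$. Hence

$$\frac{\|h\|}{1+\|h\|}\le\frac{1+\|\gamma\|}{\lambda}\Big(\|\hat S-S_N\|+\|S_N-S\|\Big). \tag{8}$$

*Step 2 (the Stage 1 error).* Every entry of $\hat S-S_N$ is an average of terms $\hat p\hat q-pq$ whose factors are bounded by $b$. Use $|\hat p\hat q-pq|\le b|\hat p-p|+b|\hat q-q|$ together with (2). Each entry then has modulus at most $2b\delta$, so

$$\|\hat S-S_N\|\le2b(s+2)\,\delta,\qquad\text{where }\ \delta=\frac1N\sum_{k=1}^{N+s}(e_k+e_0). \tag{9}$$

*Step 3 (the sampling error).* Every entry of $S_N$ is an average of variables $\zeta_t$ bounded by $b^2$, of the form $w_{t-i}w_{t-j}$ or $w_{t-i}v_t+w_{t-i}z_t$, with $0\le i,j\le s$.

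For $|t-t'|\le s$ we use $|\operatorname{cov}(\zeta_t,\zeta_{t'})|\le b^4$. For $|t-t'|>s$, the noise-free parts depend on disjoint blocks of inputs and are independent. They are also uncorrelated with the noise parts, since the noise has zero mean and is independent of the input. The covariance is therefore either $0$ or $E(w_{t-i}w_{t'-i})\,E(z_tz_{t'})$.

By Assumption 4,

$$\sum_{t'}|Ez_tz_{t'}|\le\varepsilon_{\max}^2\sum_{j,l}|\omega_j\omega_l|=z_{\max}^2\le b^2 .$$

Thus $\sum_{t'}|\operatorname{cov}(\zeta_t,\zeta_{t'})|\le(2s+2)b^4$, and each entry of $S_N$ has variance at most $(2s+2)b^4/N$. Summing over the entries and applying the Cauchy–Schwarz inequality gives

$$E\|S_N-S\|\le b^2\sqrt{2(s+2)^3/N}. \tag{10}$$

Since $N+s\le2N$, we have $E\delta\le4\max_kEe_k$. Taking expectations in (8) and inserting (9) and (10) yields (4).

Finally, all $e_k$ are bounded by one constant $D$, so $Ee_k\le\eta+D\,P\{e_k>\eta\}$ for every $\eta>0$. Under (5), the right side of (4) therefore tends to zero. By Markov's inequality, $h\to0$ in probability. ∎

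### C. Proof of Theorem 4

We have $\delta=O(M^{-\tau})$ in probability. Under (S) this follows from $\delta\le4\max_ke_k$. Under (E) it follows from $E\delta\le4\max_kEe_k$ and Markov's inequality.

By (8)–(10), the ratio $\rho=\|h\|/(1+\|h\|)$ is then $O(N^{-1/2}+M^{-\tau})$ in probability. With probability tending to one $\rho\le1/2$, and in that case $\|h\|\le2\rho$. This proves (6). ∎

## References

[1] Z. Hasiewicz and G. Mzyk, "Combined parametric–nonparametric identification of Hammerstein systems," *IEEE Trans. Automat. Contr.*, vol. 49, 2004, doi: 10.1109/TAC.2004.832662.

[2] W. Greblicki and M. Pawlak, "Identification of discrete Hammerstein systems using kernel regression estimates," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 74–77, 1986.

[3] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. Philadelphia, PA: SIAM, 2002.

[4] G. H. Golub and C. F. Van Loan, "An analysis of the total least squares problem," *SIAM J. Numer. Anal.*, vol. 17, pp. 883–893, 1980.

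[5] A. K. Kuchibhotla, L. D. Brown, A. Buja, and J. Cai, "All of linear regression," arXiv:1910.06386, 2019.

[6] A. Pagan, "Econometric issues in the analysis of regressions with generated regressors," *Int. Econ. Rev.*, vol. 25, pp. 221–247, 1984.

[7] E. Mammen, C. Rothe, and M. Schienle, "Nonparametric regression with nonparametrically generated covariates," *Ann. Statist.*, vol. 40, no. 2, pp. 1132–1170, 2012.

[8] Z. Hasiewicz and G. Mzyk, "Hammerstein system identification by non-parametric instrumental variables," *Int. J. Control*, vol. 82, pp. 440–455, 2009.

[9] G. Mzyk, *Combined Parametric-Nonparametric Identification of Block-Oriented Systems*. Cham, Switzerland: Springer, 2014.
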